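# TWO SCALAR EQUATIONS IN PLACE OF SELF-SCALEDNESS FOR SEMIDEFINITE AND SYMMETRIC CONE BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a $\mathcal C^2$ function on a connected open set of real positive definite $n\times n$ matrices. We prove that three properties of $F$ are equivalent: 1. The two numbers $\operatorname{tr}\big((XF'(X))^2\big)$ and $\operatorname{tr}\big((X\otimes X)F''(X)\big)$ do not depend on $X$. 2. $F$ extends to a function on all positive definite matrices which a transitive group of cone automorphisms changes only by constants. 3. Up to a constant, $F$ is a linear combination of the logarithms of the leading principal minors in some orthonormal basis. Convexity, homogeneity and self-concordance are not assumed, and for $n\ge2$ neither of the two equations can be dropped. The theorem holds on every symmetric cone. All self-scaled barriers have the first property, and their classification follows. On an arbitrary regular cone, we show that a normal barrier whose Dikin ellipsoids are congruent under cone automorphisms is invariant, up to constants, under a simply transitive triangular group.

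**Key words.** semidefinite programming, self-scaled barrier functionals, invariant barriers, symmetric cones, homogeneous cones.

**AMS subject classification.** Primary: 90C25, 52A41. Secondary: 90C22, 53C35.

## 1 Introduction

### 1.1 Beyond the Classification of Self-Scaled Barriers

The primal-dual methods of Nesterov and Todd [17] rest on self-scaled barriers. Hauser [10] proved that on the cone $\Sigma_+$ of real positive semidefinite matrices every such barrier has the form $c_0-c_1\ln\det X$. The classification was completed by Hauser and Güler [11], Hauser and Lim [12] and Schmieta [18]: a self-scaled barrier is a weighted sum of the logarithmic determinants of the irreducible components of a symmetric cone. Later, Hildebrand [14] characterised these functions locally, among convex logarithmically homogeneous ones, by the fourth order system which says that $F'''$ is parallel. Walsh [22] characterised symmetric cones by the existence of a gauge-reversing bijection.

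All these hypotheses are functional identities or large systems of equations. We show that on a given symmetric cone two scalar equations already force a classification. Let

$$\Phi(x):=\ln\int_{K^\sharp}\exp\{-\langle x;s\rangle\}\,ds$$

be the logarithm of the characteristic function of a regular cone $K$. Up to scaling and a constant, this is the universal barrier [8]. For a $\mathcal C^2$ function $F$ put

$$\gamma_F(x):=\big\langle \Phi''(x)^{-1}F'(x);F'(x)\big\rangle,\qquad \tau_F(x):=\operatorname{tr}\big(\Phi''(x)^{-1}F''(x)\big). \tag{1.1}$$

On $\Sigma_+$ these are $2/(n+1)$ times the two numbers in the abstract, where $X\otimes X$ is the operator $V\mapsto XVX$ on symmetric matrices. Both are constant when $F$ is self-scaled.

Our main result, Theorem 3.5, finds all $\mathcal C^2$ functions on a connected open subset of a symmetric cone for which $\gamma_F$ and $\tau_F$ are constant. They are the functions

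$$F=c_0-\sum_{j=1}^r c_j\ln\frac{d_j}{d_{j-1}}, \tag{1.2}$$

where $d_0=1$ and $d_1,\dots,d_r$ are the leading principal minors in some frame. Such a function is a normal barrier exactly when $c_1,\dots,c_r\ge1$. If in addition its Hessian maps $K$ onto $K^\sharp$ at one point, the weights agree on each irreducible component. This recovers the theorems of [10, 11, 12, 18].

Theorem 3.6 treats functions defined on the whole interior of an arbitrary regular cone. For non-symmetric homogeneous cones it requires finitely many further linear first order equations. It implies that the normal barriers with congruent Dikin ellipsoids are exactly the invariant barriers of Güler and Tunçel, the weakening of self-scaledness discussed in Section 4 of [10].

The functions (1.2) are classical. They are logarithms of Gindikin's power functions [7], and functions of this kind were used in optimization in [9, 4]. That invariance leads to them follows from Vinberg's work [21]. The new step is that the scalar equations force invariance.

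### 1.2 Self-Scaled and Invariant Barriers

Let $K$ be a regular cone, that is, a closed convex pointed cone with non-empty interior $K^\circ$ in a finite dimensional real space $E$. Let $K^\sharp\subset E^\sharp$ be its dual. A *normal barrier* [16] is a convex function $F\in\mathcal C^3(K^\circ)$ which tends to $+\infty$ at the boundary and satisfies

$$|F'''(x)[h,h,h]|\le2F''(x)[h,h]^{3/2},\qquad F(tx)=F(x)-\nu\ln t .$$

Its Hessian is positive definite, and $F'(x)=-F''(x)x$. We write $F_\sharp(s)=\max_x\{-\langle x;s\rangle-F(x)\}$.

**Definition 1.1 (Nesterov-Todd).** A normal barrier is *self-scaled* if for all $x,w\in K^\circ$,

i) $F''(w)x\in K^{\sharp\circ}$, and

ii) $F_\sharp(F''(w)x)=F(x)-2F(w)-\nu$.

**Theorem 1.2 (Nesterov-Todd [17]).** *If $F$ is self-scaled, then every $F''(w)$ maps $K$ onto $K^\sharp$. For $x\in K^\circ$ and $s\in K^{\sharp\circ}$ there is a point $w=w(x,s)\in K^\circ$ with $F''(w)x=s$ and $F''(x)=F''(w)F_\sharp''(s)F''(w)$.* □

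Given $x,y\in K^\circ$, fix $s$ and put $\theta=F''(w(y,s))^{-1}F''(w(x,s))$. Theorem 1.2 gives

$$\theta\in\operatorname{Aut}(K),\quad \theta x=y,\quad (F\circ\theta)'(x)=F'(x),\quad (F\circ\theta)''(x)=F''(x). \tag{1.3}$$

So $K$ is homogeneous. It is also self-dual for the inner product $F''(w)$, hence symmetric.

On any regular cone $\Phi\circ\theta=\Phi-\ln|\det\theta|$ for $\theta\in\operatorname{Aut}(K)$. Therefore (1.3) implies $\gamma_F(x)=\gamma_F(y)$ and $\tau_F(x)=\tau_F(y)$. Thus the constancy of (1.1) for self-scaled barriers does not depend on their classification.

**Definition 1.3 (Güler-Tunçel, see [19]).** A function $F$ on $K^\circ$ is *invariant* if $F\circ\theta-F$ is constant for each $\theta$ in some subgroup of $\operatorname{Aut}(K)$ that is transitive on $K^\circ$.

### 1.3 Notation

The identity component of $\operatorname{Aut}(K)$ is denoted by $G$. We give $K^\circ$ the $\operatorname{Aut}(K)$-invariant analytic Riemannian metric $\Phi''$. The symbols $\nabla$ and $\Delta$ denote the Riemannian gradient or covariant derivative and the Laplacian. Primes denote ordinary derivatives.

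A symmetric cone is the cone of squares of a Euclidean Jordan algebra [6], with unit $e$, rank $r$ and inner product $x\bullet y=\operatorname{tr}(x\circ y)$. An ordered Jordan frame $e_1,\dots,e_r$ determines Peirce spaces $E_{ij}$ and subalgebras $E_k=\bigoplus_{i\le j\le k}E_{ij}$. We write $x_{(k)}$ for the orthogonal projection of $x$ onto $E_k$, and $d_k(x)$ for the determinant of $x_{(k)}$ in $E_k$.

For $\Sigma_+$, a frame consists of the projections onto the columns of an orthogonal matrix $O$, and $d_k(X)$ is the $k$-th leading principal minor of $O^TXO$.

## 2 Structure Theorems for the Automorphism Group of a Homogeneous Cone

This section collects classical results and two consequences. A linear group is called *triangular* if it is upper triangular in some real basis.

**Theorem 2.1 (Vinberg [20], Mostow [15]).** *Let $L$ be the identity component of a real linear algebraic group.*

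*i) The maximal connected triangular subgroups of $L$ are conjugate, and $L=TC$ for such a subgroup $T$ and a compact subgroup $C$.*

*ii) $L=R\ltimes U$, where $U$ is the unipotent radical and $R$ is the identity component of a reductive algebraic group. One can choose $R$ to contain any given compact subgroup of $L$.* □

**Theorem 2.2 (Vinberg [21]).** *Let $K$ be homogeneous. Then $G$ is the identity component of a real algebraic group. It acts properly and transitively on $K^\circ$, and the stabilisers are its maximal compact subgroups.*

*The Lie algebra of a maximal connected triangular subgroup of $G$ has the form $\mathfrak a\oplus\bigoplus_{i<j}\mathfrak t_{ij}$. Here $\mathfrak a$ is abelian, the second summand is the set of nilpotent elements, and $\mathfrak a$ acts on $\mathfrak t_{ij}$ by the weight $(\alpha_j-\alpha_i)/2$, for a basis $(\alpha_i)$ of the dual of $\mathfrak a$.* □

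**Corollary 2.3.** *If $F\in\mathcal C^2(K^\circ)$ is invariant, there are a connected triangular group $T\subset G$, simply transitive on $K^\circ$, and a continuous homomorphism $\chi:T\to\mathbb R$ with $F\circ t=F+\chi(t)$ for $t\in T$. On a symmetric cone, the invariant $\mathcal C^2$ functions are exactly the functions (1.2).*

*Proof.* The automorphisms $\theta$ for which $F\circ\theta-F$ is a constant $\chi(\theta)$ form a closed transitive group. Its identity component $L$ is also transitive. The homomorphism $\chi$ is continuous, so $\chi$ and $F$ are analytic, and $\langle Ax;F'(x)\rangle=d\chi(A)$ for $A$ in the Lie algebra of $L$.

The vectors $Ax$ span $E$, so Cramer's rule shows that $F'$ is rational. The identity $\theta^*F'(\theta x)=F'(x)$ therefore defines an algebraic group. By Theorem 2.2, $L$ is the identity component of an algebraic group.

Write $L=TC$ as in Theorem 2.1. Since $C$ fixes a point of $K^\circ$, the group $T$ is transitive. A connected triangular group has no non-trivial compact subgroup. Hence $T$ is simply transitive, and it is maximal among the connected triangular subgroups of $G$.

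Now let $K$ be symmetric. Each ordered frame has a simply transitive triangular group $T_0$, with $T_0/[T_0,T_0]\cong\mathbb R^r$ and $d_j(tx)=d_j(te)d_j(x)$; see [6, Section VI.3], applied to each irreducible component. So the continuous functions which $T_0$ changes by constants are the functions (1.2) of that frame. The group $T$ is conjugate to $T_0$ in $G$. As $T_0$ is transitive, the conjugating element can be chosen to fix $e$. It is then a Jordan automorphism, and it takes frames to frames. □

**Lemma 2.4.** *Let $K$ be homogeneous, and write $G=R\ltimes U$ with Lie algebras $\mathfrak g=\mathfrak r\oplus\mathfrak u$. There is a central element $Z$ of $\mathfrak r$ such that all eigenvalues of $\operatorname{ad}Z$ on $\mathfrak u$ are positive.*

*Proof.* Let $T$ be a maximal connected triangular subgroup. Then $TU$ is connected and triangular, so $U\subset T$. By Theorem 2.2, some $H\in\mathfrak a$ has only positive eigenvalues on $\mathfrak u$. Write $H=Z+H_1+H_2$ with $Z$ central in $\mathfrak r$, $H_1\in[\mathfrak r,\mathfrak r]$ and $H_2\in\mathfrak u$.

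On each composition factor of the $\mathfrak g$-module $\mathfrak u\otimes\mathbb C$, the ideal $\mathfrak u$ acts trivially, $H_1$ has trace zero, and $Z$ acts by a scalar. This scalar is the mean of the eigenvalues of $H$ on that factor. □

We shall also use the following standard facts on symmetric spaces [13, Chapters IV–VI].

**Remark 2.5.** Let $R$ be the identity component of a reductive real algebraic group, $C$ a maximal compact subgroup, and $M=R/C$ with any $R$-invariant Riemannian metric. Then $M$ is analytic, complete and simply connected. Each $x\in M$ gives a Cartan decomposition $\mathfrak r=\mathfrak c_x\oplus\mathfrak p_x$, where $\mathfrak c_x$ is the Lie algebra of its stabiliser. Let $A^*$ be the vector field generated by $A\in\mathfrak r$.

i) There is a non-degenerate invariant symmetric bilinear form $B$ on $\mathfrak r$ such that $\mathfrak c_x\perp\mathfrak p_x$, $B$ is negative definite on $\mathfrak c_x$, and $A\mapsto A^*(x)$ is an isometry from $(\mathfrak p_x,B)$ onto $T_xM$. On each simple ideal, $B$ is a positive multiple of the Killing form. We identify $T_xM$ with $\mathfrak p_x$.

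ii) For $H\in\mathfrak p_x$, the curve $\exp(tH)x$ is a geodesic, and $\exp(tH)$ induces parallel transport along it. In a parallel frame, its Jacobi equation is $\ddot Y=(\operatorname{ad}H)^2Y$.

iii) The operator $\operatorname{ad}H$ maps each of $\mathfrak c_x,\mathfrak p_x$ into the other. It is self-adjoint for the inner product obtained by reversing the sign of $B$ on $\mathfrak c_x$.

The interior of a symmetric cone is such a space, with $R=G$.

## 3 Functionals with Constant Invariants

We first translate (1.1) into Riemannian terms. We then show that the two equations determine the square of the Riemannian Hessian, and use this to construct a transitive group.

### 3.1 The Invariants in Riemannian Terms

**Lemma 3.1.** *If $K$ is homogeneous, then*

$$|\nabla F|^2=\gamma_F,\qquad \Delta F=\tau_F+\langle x;F'(x)\rangle. \tag{3.1}$$

*If $\gamma_F$ and $\tau_F$ are constant on an open set, then $F$ is analytic there and $\Delta F$ is constant along the integral curves of $\nabla F$.*

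*Proof.* The first identity is the definition of $\gamma_F$. The Christoffel symbols are $\frac12\Phi^{kl}\Phi_{ijl}$, so

$$\Delta F=\tau_F-\tfrac12\big\langle\nabla\ln\det\Phi'';F'\big\rangle .$$

The function $\ln\det\Phi''-2\Phi$ is unchanged by automorphisms, hence constant. Also $\nabla\Phi=-x$ by logarithmic homogeneity. This proves (3.1).

The equation $\tau_F=\text{const}$ is linear and elliptic with analytic coefficients, so its $\mathcal C^2$ solutions are analytic. If $|\nabla F|$ is constant, the integral curves of $\nabla F$ are geodesics. The field $x\mapsto x$ is a Killing field, so its inner product $\langle x;F'(x)\rangle$ with their velocity is constant along them. □

### 3.2 Characterisation of the Hessians

In this subsection $M=R/C$ is as in Remark 2.5, $\Omega\subset M$ is non-empty, open and connected, and $u\in\mathcal C^3(\Omega)$ has $|\nabla u|$ constant. Regard the gradient as a map

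$$\mu:\Omega\to\mathfrak r,\qquad \mu(x)=\nabla u(x)\in\mathfrak p_x .$$

Then $A^*u=B(\mu,A)$ for $A\in\mathfrak r$.

At a point $x$, let $W$ be the Riemannian Hessian of $u$. Let $D$ be the positive semidefinite square root of $(\operatorname{ad}\mu(x))^2|_{\mathfrak p_x}$. Both are self-adjoint operators on $\mathfrak p_x$.

The flow lines of $\nabla u$ are geodesics. By Remark 2.5 ii), the differential of the flow at $x$ is given in a parallel frame, as long as the flow is defined, by

$$Y(t)=\cosh(tD)+S(t)W,\qquad S(t):=\frac{\sinh(tD)}{D}. \tag{3.2}$$

Here $S(t)=t$ on $\ker D$.

The next proof compares $W$ with the stable and unstable solutions of the Riccati equation, a standard device for geodesic flows (see [5]).

**Lemma 3.2.** *If $\Delta u$ is constant along the integral curves of $\nabla u$, then $W^2=D^2$ throughout $\Omega$.*

*Proof.* Liouville's formula gives $\det Y(t)=\exp(t\operatorname{tr}W)$ for small $t$. Both sides are analytic in $t$, so the matrix (3.2) satisfies this identity for every real $t$. In particular it is always invertible. Moreover,

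$$\ln\det Y(t)=t\operatorname{tr}W+\tfrac{t^2}{2}\operatorname{tr}(D^2-W^2)+O(t^3),$$

so $\operatorname{tr}W^2=\operatorname{tr}D^2$.

For $t\ne0$ the operator $S(t)^{-1}Y(t)=D\coth(tD)+W$ is self-adjoint and invertible, where $D\coth(tD)=1/t$ on $\ker D$. It is positive definite for small $t>0$, hence for all $t>0$. Likewise it is negative definite for all $t<0$. Letting $t\to\pm\infty$ gives

$$D+W\succeq0,\qquad D-W\succeq0 .$$

The product of these two positive semidefinite operators has trace zero, so $(D-W)(D+W)=0$. Adding the adjoint equation gives $W^2=D^2$. □

Call a subspace of $\mathfrak r$ *null* if $B$ vanishes identically on it. Orthogonal complements are taken with respect to $B$. At a point $x$, let $\mathfrak l$ be the image of $d\mu$, and let $\mathfrak z$ and $\mathfrak m$ be the kernel and the image of $\operatorname{ad}\mu(x)$. Then $\mathfrak r=\mathfrak z\oplus\mathfrak m$ and $\mathfrak z\perp\mathfrak m$.

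**Lemma 3.3.** *Suppose that $W^2=D^2$ throughout $\Omega$.*

*i) At each point, $\mathfrak l$ is a null subspace of $\mathfrak m$, it is preserved by $\operatorname{ad}\mu$, and $\mathfrak l^\perp=\mathfrak l\oplus\mathfrak z$.*

*ii) The characteristic polynomial of $\operatorname{ad}\mu$, the rank of $d\mu$ and $\Delta u$ are constant on $\Omega$.*

*Proof.* Put $H=\mu(x)$ and let $v\in\mathfrak p_x$. By Remark 2.5 ii), the derivative of $\operatorname{Ad}(\exp(-tv))\,\mu(\exp(tv)x)$ at $t=0$ is $Wv$. Thus

$$d\mu(v)=Wv-[H,v].$$

The two terms lie in $\mathfrak p_x$ and $\mathfrak c_x$ respectively. Using $W^2=D^2$, we find

$$B\big(d\mu(v),d\mu(w)\big)=B\big((W^2-D^2)v,w\big)=0,$$

$$[H,d\mu(v)]=[H,Wv]-W^2v=-d\mu(Wv).$$

Also $\ker d\mu=\ker W=\ker D$. Hence $\mathfrak l$ is null and is spanned by eigenvectors of $\operatorname{ad}H$ with non-zero eigenvalues. By Remark 2.5 iii), $\dim\mathfrak m=2\operatorname{rank}D=2\dim\mathfrak l$. The inclusion $\mathfrak l\oplus\mathfrak z\subset\mathfrak l^\perp$ is therefore an equality.

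Since $d\mu(v)=[H,A]$ for some $A$, the derivative of $\operatorname{tr}(\operatorname{ad}\mu)^k$ along $v$ is

$$k\operatorname{tr}\big((\operatorname{ad}H)^{k-1}[\operatorname{ad}H,\operatorname{ad}A]\big)=0 .$$

So the characteristic polynomial of the diagonalisable operator $\operatorname{ad}\mu$ is constant, and so is $\dim\mathfrak l$. As $W^2=D^2$, the eigenvalues of $W$ lie in a fixed finite set. The continuous function $\Delta u=\operatorname{tr}W$ is therefore constant. □

The next proposition is the central step. Its hypothesis is a variant of Cartan's isoparametric condition, and for real hyperbolic space the result is covered by his classification [3]. The level sets that arise are the leaves of the horospherical foliations of Berndt and Tamaru [2]. They assume homogeneity, which is the conclusion here.

We twice use the fact that an array $a_{ijk}$ vanishes if it is symmetric under one transposition of its indices and skew under another.

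**Proposition 3.4.** *Let $u$ be analytic on $\Omega$, with $|\nabla u|$ constant and $\Delta u$ constant along the integral curves of $\nabla u$. Then $u$ has an analytic extension to $M$ which a transitive subgroup of $R$ changes only by additive constants.*

*Proof.* Lemmas 3.2 and 3.3 apply. We first prove the following claim:

$$\text{the images of all the maps } d\mu_x,\ x\in\Omega,\ \text{lie in one null subspace }\mathfrak n_0 . \tag{3.3}$$

If $d\mu$ has rank zero, take $\mathfrak n_0=0$. Otherwise, by the constant rank theorem, $\mu$ maps a small open set submersively onto a submanifold $\Lambda\subset\mathfrak r$ with tangent spaces $\mathfrak l$. For $H\in\Lambda$, the spectral projections of $\operatorname{ad}H$ are fixed polynomials in $\operatorname{ad}H$, and they preserve $\mathfrak l$. After shrinking $\Lambda$ we can therefore choose a smooth tangent frame $P_1,\dots,P_m:\Lambda\to\mathfrak r$ with

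$$[H,P_j(H)]=a_jP_j(H), \tag{3.4}$$

where the $a_j$ are non-zero constants. Let $\partial_i$ denote differentiation along $P_i$. Square brackets always denote the bracket of $\mathfrak r$.

The difference $\partial_iP_j-\partial_jP_i$ is the commutator of two tangent vector fields, so it lies in $\mathfrak l$. Thus $B(\partial_iP_j,P_k)$ is symmetric in $i,j$. It is skew in $j,k$, because $B(P_j,P_k)\equiv0$. Hence

$$B(\partial_iP_j,P_k)=0. \tag{3.5}$$

This says that $\partial_iP_j\in\mathfrak l^\perp=\mathfrak l\oplus\mathfrak z$. Let $N_{ij}$ be its component in $\mathfrak z$. Differentiating (3.4) gives $[P_i,P_j]=(a_j-\operatorname{ad}H)\,\partial_iP_j$. Consequently

$$\partial_iP_j\in N_{ij}+\mathfrak l,\qquad [P_i,P_j]\in a_jN_{ij}+\mathfrak l. \tag{3.6}$$

By (3.6) and the derivative of (3.5),

$$B\big([P_i,P_j],[P_k,P_l]\big)=a_ja_l\,B(\partial_iP_j,\partial_kP_l)=-a_ja_l\,B(\partial_k\partial_iP_j,P_l).$$

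The operator $\partial_k\partial_i-\partial_i\partial_k$ is differentiation along a tangent field. By (3.5), the right side is therefore symmetric in $i,k$. The left side is skew in $i,j$, so both vanish. We conclude that

$$\mathfrak n:=\mathfrak l+[\mathfrak l,\mathfrak l]=\mathfrak l\oplus\operatorname{span}\{N_{ij}\}$$

is null at each point of $\Lambda$.

The vector $[N_{ij},P_k]$ lies in the $a_k$-eigenspace of $\operatorname{ad}H$, hence in $\mathfrak m$. It also satisfies

$$B\big([N_{ij},P_k],P_l\big)=B\big(N_{ij},[P_k,P_l]\big)=0 .$$

So it lies in $\mathfrak m\cap\mathfrak l^\perp=\mathfrak l$. It follows that $[\mathfrak n,\mathfrak l]\subset\mathfrak n$.

The maps $P_j$ and $[P_i,P_j]$ span $\mathfrak n$. By (3.6), the Leibniz rule and the last inclusion, their derivatives again lie in $\mathfrak n$. On a connected open subset of $\Lambda$ where $\dim\mathfrak n$ is maximal, $\mathfrak n$ is thus a parallel subbundle of the trivial bundle, that is, a fixed subspace $\mathfrak n_0$. So $d\mu$ takes values in $\mathfrak n_0$ on a non-empty open subset of $\Omega$. Analyticity gives (3.3).

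Now put $\mathfrak s=\mathfrak n_0^\perp$. For $A\in\mathfrak s$, the function $A^*u=B(\mu,A)$ is a constant $\chi(A)$ on $\Omega$. At every $x\in M$ we have

$$(\mathfrak s+\mathfrak c_x)^\perp=\mathfrak n_0\cap\mathfrak p_x=0,$$

because $B$ is positive definite on $\mathfrak p_x$. Hence $A\mapsto A^*(x)$ maps $\mathfrak s$ onto $T_xM$.

The kernels of these maps form an analytic subbundle of $M\times\mathfrak s$. The linear form $\chi$ vanishes on it over $\Omega$, hence over $M$. There is therefore an analytic one-form $\omega$ on $M$ with $\omega(A^*)=\chi(A)$ for all $A\in\mathfrak s$. It equals $du$ on $\Omega$, so it is closed. Since $M$ is simply connected, $u$ extends to a primitive of $\omega$.

This extension satisfies $u\circ\exp A=u+\chi(A)$ for $A\in\mathfrak s$. All orbits of the group generated by $\exp\mathfrak s$ are open, so this group is transitive. □

### 3.3 Functionals with Constant Invariants are Invariant

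We can now prove the main theorem.

**Theorem 3.5.** *Let $K$ be a symmetric cone, for instance $\Sigma_+$. Let $\Omega\subset K^\circ$ be non-empty, open and connected, and let $F\in\mathcal C^2(\Omega)$. The following are equivalent:*

*i) $\gamma_F$ and $\tau_F$ are constant on $\Omega$.*

*ii) $F$ is the restriction of an invariant $\mathcal C^2$ function on $K^\circ$.*

*iii) For some ordered Jordan frame and some real numbers $c_0,\dots,c_r$,*

$$F(x)=c_0-\sum_{j=1}^rc_j\ln\frac{d_j(x)}{d_{j-1}(x)}\qquad\forall x\in\Omega .$$

*Proof.* Lemma 3.1 and Proposition 3.4, with $M=K^\circ$ and $R=G$, show that i) implies ii). An invariant function satisfies (1.3), so ii) implies i). Corollary 2.3 gives the equivalence of ii) and iii). □

For non-symmetric cones we use the $G$-invariant vector fields on $K^\circ$. On a homogeneous cone such a field is determined by its value at one point, so these fields form a finite dimensional space.

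**Theorem 3.6.** *Let $K$ be any regular cone and let $F\in\mathcal C^2(K^\circ)$. The following are equivalent:*

*i) $K$ is homogeneous, $\gamma_F$ and $\tau_F$ are constant, and $\xi F$ is constant for each $G$-invariant vector field $\xi$.*

*ii) For all $x,y\in K^\circ$ there is a $\theta$ satisfying (1.3).*

*iii) $F$ is invariant.*

*iv) There are a connected triangular group $T\subset G$, simply transitive on $K^\circ$, and a continuous homomorphism $\chi:T\to\mathbb R$ with $F\circ t=F+\chi(t)$ for all $t\in T$.*

*Proof.* Corollary 2.3 shows that iii) implies iv), and iv) clearly implies ii).

Assume ii). Then $K$ is homogeneous, and $\gamma_F,\tau_F$ are constant by Section 1.2. Fix $x$. For $\theta$ as in (1.3),

$$\xi F(y)=\big\langle\theta^{-1}\xi(\theta x);F'(x)\big\rangle .$$

The right side depends only on the coset $G\theta$. So the continuous function $\xi F$ takes at most countably many values, and it is constant. This proves i).

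Assume i). By Lemma 3.1, $F$ is analytic. The field $x\mapsto x$ is $G$-invariant, so $\Delta F$ is constant by (3.1). Fix $e\in K^\circ$ with stabiliser $C\subset G$, write $G=R\ltimes U$ with $C\subset R$, and take $Z$ from Lemma 2.4.

Since $Z$ commutes with $C$, the formula $\xi(ge)=gZe$ defines a $G$-invariant vector field. Its integral curves are $g\exp(tZ)e$. There is thus a constant $a$ with

$$F\big(g\exp(tZ)e\big)=F(ge)+at\qquad\forall g\in G,\ t\in\mathbb R .$$

For $v\in U$, apply this to $gv$ and to $g$. As $F$ is Lipschitz with constant $\sqrt{\gamma_F}$,

$$|F(gve)-F(ge)|\le\sqrt{\gamma_F}\;\operatorname{dist}\big(\exp(-tZ)\,v\exp(tZ)\,e,\;e\big).$$

The right side tends to zero as $t\to+\infty$, by Lemma 2.4. Since $U$ is normal, it follows that $F$ is constant on the orbits of $U$.

The group $U$ acts freely and properly by isometries. The quotient map $\pi:K^\circ\to M=R/C$ is therefore a Riemannian submersion for an $R$-invariant metric on $M$, and $F=u\circ\pi$ with $u$ analytic. Let $\eta$ be the trace of the second fundamental form of the fibres. This vector field is $G$-invariant, because $G$ permutes the fibres isometrically. We have

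$$|\nabla u|^2\circ\pi=\gamma_F,\qquad(\Delta u)\circ\pi=\Delta F+\eta F .$$

Both are constant. Proposition 3.4 gives a subgroup $R_1\subset R$, transitive on $M$, which changes $u$ by constants. Then $R_1U$ is transitive on $K^\circ$ and changes $F$ by constants. This proves iii). □

## 4 Discussion of Implications

We first determine the barriers among the solutions.

**Proposition 4.1.** *On a symmetric cone, the normal barriers with constant $\gamma_F$ and $\tau_F$ are exactly the functions (1.2) with $c_1,\dots,c_r\ge1$.*

*Proof.* By Theorem 3.5 we need only examine (1.2). This function is logarithmically homogeneous with $\nu=\sum_{j\ge1}c_j$. By invariance, the differential inequalities need only be checked at $e$.

For $h\in E$ write $h_{(j)}=h_{(j-1)}+z_j+t_je_j$, with $h_{(0)}=0$ and $z_j\in\bigoplus_{i<j}E_{ij}$. Put $b_j=\|z_j\|/\sqrt2$. Expanding $\ln d_j(e+h)$ in the traces of the powers of $h_{(j)}$ and using the Peirce rules gives

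$$F''(e)[h,h]=\sum_jc_j\big(t_j^2+2b_j^2\big), \tag{4.1}$$

$$-\tfrac12F'''(e)[h,h,h]=\sum_jc_j\big(t_j^3+3t_jb_j^2+3\,h_{(j-1)}\bullet z_j^2\big). \tag{4.2}$$

If $F$ is a normal barrier, the choice $h=e_j$ gives $0<c_j\le c_j^{3/2}$. Hence $c_j\ge1$.

Conversely, let $c_1,\dots,c_r\ge1$, and let $q_j\ge0$ be the square root of the $j$-th partial sum in (4.1). Then $\|h_{(j)}\|\le q_j$. Since $z_j^2\in K$,

$$|h_{(j-1)}\bullet z_j^2|\le q_{j-1}\,(e_1+\dots+e_{j-1})\bullet z_j^2=q_{j-1}b_j^2 .$$

Put

$$A_j=\begin{pmatrix}q_{j-1}&\sqrt{c_j}\,b_j\\ \sqrt{c_j}\,b_j&\sqrt{c_j}\,|t_j|\end{pmatrix}.$$

The absolute value of the $j$-th term in (4.2) is at most

$$\operatorname{tr}A_j^3-q_{j-1}^3\le(\operatorname{tr}A_j^2)^{3/2}-q_{j-1}^3=q_j^3-q_{j-1}^3 .$$

Summing over $j$ proves self-concordance.

Finally, each function $-\ln(d_j/d_{j-1})$ is convex by (4.1), hence bounded below on bounded sets. So $F+\ln\det$ is bounded below on bounded sets, and $F$ tends to $+\infty$ at the boundary. □

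The next corollary contains Theorem 3.5 of [10] and the classification in [11, 12, 18].

**Corollary 4.2.** *Let $F$ be a normal barrier on a symmetric cone with irreducible components $K_1,\dots,K_m$. Suppose that $\gamma_F$ and $\tau_F$ are constant and that $F''(x_0)K=K^\sharp$ at one point $x_0$. Then*

$$F=c_0-\sum_{k=1}^m\kappa_k\ln\det\nolimits_{K_k}\qquad\text{with all }\kappa_k\ge1 .$$

*In particular, every self-scaled barrier has this form.*

*Proof.* By Proposition 4.1, $F$ has the form (1.2) with weights at least one. By invariance we may take $x_0=e$. Identify $E^\sharp$ with $E$ through $\bullet$. According to (4.1), $F''(e)$ multiplies $E_{ij}$ by $c_j$ for $i\le j$.

Let $i<j$, with $e_i,e_j$ in the same component, so that $E_{ij}\neq0$. For $s,t\ge0$ and $z\in E_{ij}$, the point $se_i+te_j+z$ lies in $K$ exactly when $2st\ge\|z\|^2$. Its image under $F''(e)$ lies in $K$ exactly when

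$$2c_i\,st\ge c_j\|z\|^2. \tag{4.3}$$

These conditions must be equivalent, so $c_i=c_j$. The last assertion follows from Section 1.2. □

The *Dikin ellipsoid* of a normal barrier at $x$ is $\{x+h:F''(x)[h,h]\le1\}$.

**Corollary 4.3.** *A normal barrier on a regular cone $K$ is invariant if and only if any two of its Dikin ellipsoids are mapped onto each other by an automorphism of $K$.*

*Proof.* An automorphism $\theta$ maps the ellipsoid at $x$ onto the one at $y$ exactly when $\theta x=y$ and $(F\circ\theta)''(x)=F''(x)$. Logarithmic homogeneity then gives $(F\circ\theta)'(x)=F'(x)$. So the condition is Theorem 3.6 ii). □

If the first axiom of Definition 1.1 is kept, a single first order equation is enough. The reason is the known characterisation of Busemann functions as the convex functions with gradient of length one [1, §3].

**Theorem 4.4.** *Let $F$ be a normal barrier on a symmetric cone. Suppose that $F$ satisfies Definition 1.1 i) and that $\gamma_F$ is constant. Then $F$ has the form (1.2), with $c_i\ge c_j$ whenever $i<j$ and $e_i,e_j$ lie in the same irreducible component.*

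*Proof.* Every geodesic through $e$ has the form $x(t)=\sum_i\exp(th_i)f_i$ for some frame $(f_i)$. Using $F'(e)=-F''(e)e$ and Definition 1.1 i), we get

$$\frac{d^2}{dt^2}F(x(t))\Big|_{t=0}=-\sum_{i<j}(h_i-h_j)^2F''(e)[f_i,f_j]\le0 .$$

The same applies to $F\circ g$ for $g\in G$. Hence the Riemannian Hessian of $F$ is negative semidefinite everywhere.

The flow of $\nabla F$ has constant speed, so it is complete. By the sign of the Hessian, it does not increase lengths for $t\ge0$. Thus its differential (3.2),

$$Y(t)=\exp(-tD)+S(t)(D+W),$$

stays bounded as $t\to+\infty$. Since $S(t)\succeq tI$, this forces $W=-D$. By Lemma 3.3, $\Delta F$ is constant, and so is $\tau_F=\Delta F+\nu$. Theorem 3.5 now gives (1.2). The inequalities follow from (4.3), because $F''(e)K\subset K$. □

Finally, both equations in Theorem 3.5 are needed, even for normal barriers.

**Example 4.5.** On the interior of $\Sigma_+$, with $n\ge2$, put

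$$\rho(X)=\operatorname{artanh}\frac{X_{12}}{\sqrt{X_{11}X_{22}}},\qquad F(X)=-c\ln\det X+\psi(\rho(X)),$$

where $\psi(\rho)=\rho$ or $\psi(\rho)=\arctan\sinh\rho$.

The positive definite $2\times2$ matrices of determinant one, with the metric $g=\frac12\operatorname{tr}\big((X^{-1}dX)^2\big)$, form the hyperbolic plane. There $\rho$ is the signed distance from the geodesic of diagonal matrices. Thus $|\nabla\rho|=1$ and $\nabla^2\rho=\tanh\rho\,(g-d\rho^2)$.

For a function of the leading $2\times2$ block, the two expressions in the abstract can be computed within that block. Since $\rho$ is homogeneous of degree zero, (3.1) gives

$$\tfrac{n+1}2\,\gamma_F=nc^2+\tfrac12\psi'(\rho)^2,\qquad \tfrac{n+1}2\,\tau_F=\tfrac{n(n+1)}2\,c+\tfrac12\big(\psi''(\rho)+\psi'(\rho)\tanh\rho\big).$$

For the first choice of $\psi$, only $\gamma_F$ is constant. For the second, $\psi'=1/\cosh\rho$ and only $\tau_F$ is constant. So neither function has the form (1.2).

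Both are normal barriers for large $c$. Indeed, the covariant derivatives of $\psi(\rho)$ of orders one to three are bounded on the hyperbolic plane. The flat and Levi-Civita connections differ by an invariant tensor. Passing to a principal block does not increase the local norm of $-\ln\det$. Hence the ordinary second and third derivatives of $\psi(\rho)$ are bounded in that norm by some constant $b$. Convexity and self-concordance follow once $c>b$ and $2c+b\le2(c-b)^{3/2}$.

Finally, the Hadamard-Fischer inequality gives

$$|\psi(\rho)|\le|\rho|\le\ln2+\tfrac12\ln\frac{\prod_iX_{ii}}{\det X},$$

so $F$ tends to $+\infty$ at the boundary when $c>1/2$.

## 5 Concluding Remarks

On a symmetric cone, two scalar consequences of self-scaledness, imposed on any connected open set, confine a function there to the finite dimensional family (1.2). The rest of self-scaledness is needed only at one point, where it equalises the weights. Unlike Hildebrand's characterisation [14], Theorem 3.5 takes the cone as given, since the cone enters (1.1) through $\Phi$.

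Two questions are left open. We do not know whether the condition on invariant vector fields in Theorem 3.6 i) can be omitted for non-symmetric homogeneous cones. Nor do we know whether Corollary 4.3 remains true if the Dikin ellipsoids are only required to be congruent after translation to the origin.
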